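\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{\bf The Critical Limit of Gaussian Sampling-based Approximations in Stochastic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Markov Decision Processes (MDPs) obtained by sampling $n$ states at random and normalizing a Gaussian density over all of them. This is the untruncated form of a transition rule in the iMDP algorithm of Huynh, Karaman and Frazzoli. For discounted exit-time problems in dimension $d$ with uniformly nondegenerate noise, we determine what these MDPs compute when the holding time $\tau$ is reduced to order $n^{-2/(d+2)}$. If $(n\tau^{1+d/2})^{-1/2}\to\eta\in(0,\infty)$, their optimal values converge uniformly, with probability one, to the solution of a new Bellman equation. Its Hamiltonian is the optimal average cost of a random walk controlled in white noise. The limit lies strictly below the true optimal cost exactly when the control affects the noise covariance at some point where that cost has nonzero gradient. In that case (i) the bias lies between $e^{-C/\eta^2}$ and $C\eta$ for small $\eta$, and both extremes occur; (ii) it is asymptotic to an explicit multiple of $\eta^2$ for smooth problems with a unique nondegenerate interior optimal control; and (iii) whenever the optimal control is unique, the nearest-neighbor feedback law stays suboptimal by a positive amount on the real system.
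\end{abstract}

\section{Introduction}

Markov chain approximation is a standard way to solve stochastic optimal control problems in continuous time~\cite{KD}. The diffusion is replaced by a finite chain whose steps, over a short holding time, have nearly the right mean and covariance. Huynh, Karaman and Frazzoli~\cite{HKF} combined this method with random sampling of the state space. Their incremental Markov Decision Process (iMDP) algorithm obtains transition probabilities either by solving moment equations or, more conveniently, by evaluating a Gaussian density at sampled states and normalizing. Their Theorems~6 and~9 state that the optimal values and the interpolated policies converge to those of the continuous problem.

With $n$ states in dimension $d$, the holding times in~\cite{HKF} are of order $(\log n/n)^s$ with $s<1/(2d)$. They shrink slowly, and the appendix of~\cite{HKF} raises the possibility of shrinking them faster. For Gaussian weights there is an obstacle. A step of duration $\tau$ averages over about $n\tau^{d/2}$ samples, so its mean velocity has a random error of order
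\[
\eta_n=(n\tau^{1+d/2})^{-1/2}.
\]
This error is as large as the true drift when $\tau$ is of order $n^{-2/(d+2)}$, which we call the critical holding time. The error oscillates rapidly in space and might average out. However, the optimizer sees it and can choose its controls accordingly. This paper determines the outcome.

Normalized density weights on random states go back to Rust~\cite{Rust}. For discrete-time problems with a fixed step, error bounds and asymptotic results for sampled Bellman equations are given in~\cite{Rust,BSZ,CIM}. Closest to our question, Javeed and Milz~\cite{JM} let the step $\tau$ vanish and obtain an error lower bound of order $(\tau M)^{-1/2}$ when Gaussian expectations are replaced by Monte Carlo averages of size $M$. The quantity $\eta_n$ is also the pointwise fluctuation of a graph Laplacian~\cite{Singer}, for which the standard uniform consistency estimate requires $\eta_n^2\log n\to0$~\cite{CGT}. Symmetric linear graph problems converge to the expected limit at much smaller scales~\cite{GTS}, and a regularity theory for nonlinear operators on random clouds is developed in~\cite{ABP}. These works do not identify the limit of a control problem in which the fluctuations remain of order one.

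The main contribution of this paper is that limit. We assume independent uniform samples, untruncated Gaussian weights, Lipschitz coefficients, smooth boundary data and uniformly nondegenerate noise. We prove that the optimal values of the MDPs converge to the solution of a deterministic Bellman equation. In this equation the controller has a spurious drift, which it generates by switching between noise covariances. We characterize the problems whose value is changed by this drift and find the size of the change. For those among them with a unique optimal control, we show that the computed policy performs strictly worse than optimally on the real system. Thus, for Gaussian weights, neither the value convergence nor the policy convergence of~\cite{HKF} extends to the critical holding time. Our results concern the MDPs themselves; we do not analyze the asynchronous iterations used to solve them.

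Several ideas in the proofs come from stochastic homogenization. These are the use of Alexandrov--Krylov estimates and approximate correctors~\cite{PV,CSW}, concentration through sensitivity bounds~\cite{AL}, and perturbed test functions~\cite{Evans}. We absorb an unbounded drift with an auxiliary function of small gradient, in the manner of Zvonkin~\cite{Zvonkin}. The spurious drift resembles the transport caused by state-dependent diffusion in a periodic potential~\cite{Buttiker}.

Section~\ref{sec:problem} defines the control problem, and Section~\ref{sec:mdp} its approximation. Section~\ref{sec:limit} constructs the limit equation. The main results are in Section~\ref{sec:analysis}, followed by examples in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}. All proofs are in the Appendix.

\section{Problem Definition}\label{sec:problem}

\paragraph{Stochastic Dynamics}
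Let $S\subset(0,1)^d$ be the closure of a connected open set $S^o$ with smooth boundary, and let $U\subset\R^{d_u}$ be compact. The system
\begin{equation}\label{eq:sde}
dx(t)=f(x(t),u(t))\,dt+F(x(t),u(t))\,dw(t)
\end{equation}
is driven by a Brownian motion $w$ and stopped at its first exit time $T$ from $S^o$. For some $\theta\in(0,1)$, the covariance $a=FF^{\mathsf T}$ takes values in the set $\cA$ of symmetric matrices with eigenvalues in $[\theta,1/\theta]$. The generator is $L^u\phi=f\cdot\nabla\phi+\frac12\tr(a\nabla^2\phi)$.

\paragraph{Cost-to-go Function}
Given $\lambda>0$, the optimal cost-to-go over nonanticipative controls is
\[
J^*(z)=\inf\EE_z\Big[\int_0^Te^{-\lambda t}g(x(t),u(t))\,dt+e^{-\lambda T}h(x(T))\Big].
\]
Throughout, $f,a,g$ are continuous on $S\times U$ and Lipschitz in $x$ uniformly in $u$, and $h\in C^3(S)$. Then $J^*$ has H\"older continuous second derivatives on $S$ (see (F2) in Appendix~\ref{app:prelim}). Its Bellman equation says that the \emph{optimality gap}
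\[
\Delta(x,u)=g(x,u)+L^uJ^*(x)-\lambda J^*(x)
\]
satisfies $\min_u\Delta(x,u)=0$. A control $u$ is \emph{optimal at $x$} if $\Delta(x,u)=0$.

\paragraph{Controlled Noise}
The following condition is assumed only where stated.
\begin{itemize}
\item[(N)] There is $x_0\in S^o$ such that $\nabla J^*(x_0)\ne0$ and $u\mapsto a(x_0,u)$ is not constant.
\end{itemize}

\section{Markov Chain Approximation}\label{sec:mdp}

Draw $X_1,\dots,X_n$ independently and uniformly from $[0,1)^d$, and let $S_n^o$ consist of those in $S^o$. Let $\partial S_n$ consist of $n$ independent uniform samples from $\partial S$, counted with multiplicity, and put $S_n=S_n^o\cup\partial S_n$. We write $\|\cdot\|_{S_n}$ for the maximum norm on $S_n$, and $N_a$ for the centered Gaussian density with covariance $a$.

For a holding time $\tau=\tau_n$, the MDP $\cM_n$ has transition probabilities
\begin{equation}\label{eq:weights}
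P_n(y\mid z,u)=\frac{N_{\tau a(z,u)}(y-z-\tau f(z,u))}{\sum_{y'\in S_n}N_{\tau a(z,u)}(y'-z-\tau f(z,u))},\qquad z\in S_n^o,\quad y\in S_n.
\end{equation}
Each step costs $\tau g(z,u)$ and is discounted by $\beta=e^{-\lambda\tau}$. The chain stops on $\partial S_n$ and pays $h$. A policy $\mu:S_n^o\to U$ has cost $J_{n,\mu}$, and $J_n^*=\min_\mu J_{n,\mu}$. We assume throughout that
\begin{equation}\label{eq:scaling}
\tau_n=O(n^{-s})\ \text{ for some }s>0,\qquad \eta_n=(n\tau_n^{1+d/2})^{-1/2}\longrightarrow\eta\in[0,\infty).
\end{equation}
The holding times of~\cite{HKF} have $\eta=0$. The critical case is $\eta>0$.

In~\cite{HKF} the Gaussian is restricted to $\Theta(\log n)$ nearest neighbors. We do not make this restriction, because such a step has covariance $O((\log n/n)^{2/d})=o(\tau)$ and so loses the noise. One may discard the samples farther than $\sqrt\tau\log n$ from $z$. This changes~\eqref{eq:weights} by less than any negative power of $n$ and affects none of our results. We also omit the backward extension of samples that~\cite{HKF} uses for exploration.

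A policy $\mu_n$ is applied to the real system as in Algorithm~3 of~\cite{HKF}. Let $\bar\mu_n(x)$ be its value at the point of $S_n^o$ nearest to $x$. At each time $i\tau$, the control $\bar\mu_n(x(i\tau))$ is applied to~\eqref{eq:sde} and held for time $\tau$. We denote the resulting expected cost from $z$ by $\widehat J_n(z)$.

\section{The Limit Equation}\label{sec:limit}

\subsection{A Random Walk Controlled in White Noise}

At length scale $\sqrt\tau$, the normalized fluctuations of the samples approach white noise. This is the centered Gaussian family $W(\varphi)$, linear in $\varphi\in L^2(\R^d)$, with $\EE W(\varphi)^2=\int\varphi^2$. The velocity error of a step with covariance $b\in\cA$ is described by the smooth stationary vector field
\[
B_b(y)=W\big(D_b(\cdot-y)\big),\qquad D_b(v)=vN_b(v).
\]

Fix continuous maps $a:U\to\cA$ and $\ell:U\to\R$, and a vector $p\in\R^d$. A controller who knows $W$ steers a walk $Y_i$ in $\R^d$ whose next increment has density $N_{a(u_i)}$. For $0<\kappa\le1/2$, define
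\begin{equation}\label{eq:cell}
\chi_\kappa(y)=\inf\ \mathrm E_y\sum_{i\ge0}(1-\kappa)^i\big[\ell(u_i)+p\cdot B_{a(u_i)}(Y_i)\big].
\end{equation}
Here $\mathrm E_y$ averages over the walk started at $y$, with $W$ fixed. The first lemma shows that the optimal cost per step has a deterministic limit.

\begin{lemma}\label{lem:cell}
There is a number $\cH(a,\ell,p)$ such that
\[
\|\kappa\chi_\kappa(0)-\cH(a,\ell,p)\|_{L^{2d}}\le C|p|\kappa^{1/4}.
\]
The function $\cH$ is concave and positively homogeneous in $(\ell,p)$, is nondecreasing in $\ell$, and commutes with adding a constant to $\ell$. Moreover,
\[
|\cH(a,\ell,p)-\cH(a',\ell,p')|\le C|p-p'|+C|p|\,\|a-a'\|_\infty^{1/4}.
\]
The constant $C$ depends only on $d$ and $\theta$.
\end{lemma}

\subsection{The Effective Bellman Equation}

For $x\in S$, $p\in\R^d$ and a symmetric matrix $M$, put
\[
H_\eta(x,p,M)=\cH\Big(a(x,\cdot),\ g(x,\cdot)+f(x,\cdot)\cdot p+\tfrac12\tr(a(x,\cdot)M),\ \eta p\Big).
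\]
By Lemma~\ref{lem:cell}, $H_\eta$ is uniformly elliptic, concave in $M$, Lipschitz in $p$ and H\"older continuous in $x$ in the sense of (F2). Hence
\begin{equation}\label{eq:limit}
\lambda J^\eta=H_\eta(x,\nabla J^\eta,\nabla^2J^\eta)\ \text{ in }S^o,\qquad J^\eta=h\ \text{ on }\partial S
\end{equation}
has a unique solution $J^\eta\in C^2(S)$. Since $\cH(a,\ell,0)=\min\ell$, we have $J^0=J^*$.

By Lemma~\ref{lem:cell} and convex duality, $\cH(a,\ell,p)$ is the minimum of $\int\ell\,d\rho+p\cdot v$ over a convex set of pairs $(\rho,v)$, where $\rho$ is a probability measure on $U$ and $v\in\R^d$. Thus~\eqref{eq:limit} describes a controller that mixes the original controls according to $\rho$ and receives the additional drift $\eta v$.

\section{Analysis}\label{sec:analysis}

All results hold under the assumptions of Sections~\ref{sec:problem} and~\ref{sec:mdp}. Positive constants $c,C$ may depend on the control problem. We first identify the limit of the optimal values.

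\begin{theorem}\label{thm:limit}
With probability one, $\lim_{n\to\infty}\|J_n^*-J^\eta\|_{S_n}=0$.
\end{theorem}

The chains are not locally consistent when $\eta>0$. The proof adds to $J^\eta$ a term of size $\tau$ that depends on the nearby samples. This makes the Bellman residual small on average, and an occupation estimate valid for all policies turns that into a uniform bound.

To compare $J^\eta$ with $J^*$, we need to know how much the walk in~\eqref{eq:cell} gains from the white noise. Define
\[
\Gamma(a,\ell,p)=\min\ell-\cH(a,\ell,p).
\]

\begin{lemma}\label{lem:gain}
We have $0\le\Gamma\le C|p|$, and $\Gamma=0$ if $a$ is constant. For $p\neq0$:
\begin{itemize}
\item[i.] If $\gamma>0$ and all controls with $\ell(u)<\min\ell+\gamma$ have the same covariance, then $\Gamma\le C|p|\exp(-c\gamma^2/|p|^2)$.
\item[ii.] If $\ell(u_1)=\min\ell$, $\ell(u_2)=\min\ell+\gamma$ and $|a(u_1)-a(u_2)|\ge s>0$, then $\Gamma\ge c_s|p|\exp(-C_s\gamma^2/|p|^2)$.
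\end{itemize}
The constants depend only on $d$, $\theta$ and, where indicated, $s$.
\end{lemma}

By part ii, a second covariance is worth using however expensive it is. The proof uses it sparingly, guided by the extreme values of a Gaussian field. The lemma leads to the following description of the bias.

\begin{theorem}\label{thm:bias}
If {\rm(N)} fails, then $J^\eta=J^*$ for all $\eta$. If {\rm(N)} holds, then $J^\eta<J^*$ everywhere in $S^o$ for every $\eta>0$, and the following hold for $0<\eta\le1$:
\begin{itemize}
\item[i.] $e^{-C/\eta^2}\le\|J^*-J^\eta\|_\infty\le C\eta$.
\item[ii.] If two fixed controls with different covariances are both optimal throughout a ball on which $\nabla J^*\ne0$, then $\|J^*-J^\eta\|_\infty\ge c\eta$.
\item[iii.] If there is $\gamma>0$ such that, at each $x$, all controls with $\Delta(x,u)<\gamma$ have the same covariance, then $\|J^*-J^\eta\|_\infty\le Ce^{-c/\eta^2}$.
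\end{itemize}
\end{theorem}

For smooth problems with a nondegenerate optimal control, the leading term can be computed. Write $\widehat N_a(\omega)=e^{-\omega\cdot a\omega/2}$.

\begin{theorem}\label{thm:regular}
Suppose that $f,a,g$ are smooth in $(x,u)$. Suppose also that at each $x\in S$ the optimal control $\mu^*(x)$ is unique and interior to $U$, and that $Q(x)=\nabla_u^2\Delta(x,\mu^*(x))$ is positive definite. With $a$ and $a_j=\partial a/\partial u_j$ evaluated at $(x,\mu^*(x))$, define
\[
s_j(x,\omega)=\widehat N_a(\omega)\,\nabla J^*(x)\cdot\Big(a_j\omega-\frac{\omega\cdot a_j\omega}{2(1-\widehat N_a(\omega))}\,a\omega\Big),\qquad
\Sigma_{jk}(x)=\int_{\R^d}s_js_k\,\frac{d\omega}{(2\pi)^d}.
\]
Then, uniformly in $z\in S$,
\[
\lim_{\eta\to0}\frac{J^*(z)-J^\eta(z)}{\eta^2}=\EE_z\int_0^Te^{-\lambda t}\,\tfrac12\tr(Q^{-1}\Sigma)(x(t))\,dt,
\]
where $x(\cdot)$ follows the policy $\mu^*$.
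\end{theorem}

Finally, we evaluate the computed policy on the real system. It pays for suboptimal controls in order to obtain a drift that the real system does not have.

\begin{theorem}\label{thm:policy}
Suppose that $\eta>0$, that {\rm(N)} holds, and that the optimal control $\mu^*(x)$ is unique at each $x\in S$. With probability one, every sequence of policies with $\|J_{n,\mu_n}-J_n^*\|_{S_n}\to0$ satisfies:
\begin{itemize}
\item[i.] $\liminf_n\int_S|\bar\mu_n(x)-\mu^*(x)|\,dx>0$;
\item[ii.] $\liminf_n\widehat J_n(z)>J^*(z)>J^\eta(z)$ for every $z\in S^o$.
\end{itemize}
\end{theorem}

\section{Examples}\label{sec:examples}

The first example realizes both extremes of Theorem~\ref{thm:bias}. Take
\[
U=\{1,2\},\quad f=0,\quad a=uI,\quad g=\lambda x_1+\gamma(u-1),\quad h=x_1,\qquad\gamma\ge0.
\]
Then $J^*(x)=x_1$ and $\Delta=\gamma(u-1)$. If $\gamma=0$, all controls have the same true cost, yet the limiting MDP value is lower by $\Theta(\eta)$. If $\gamma>0$, the second control adds cost and brings no true benefit. The bias is then $\exp(-\Theta(\eta^{-2}))$ as $\eta\to0$. For every $\eta>0$, the computed policy uses the second control on a set whose volume stays bounded away from zero.

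The second example is a regulator whose noise grows with the control effort. Measure $x$ from the center of the cube, and take $S=\{|x|\le1/3\}$, $U=\{u\in\R^d:|u|\le1\}$ and
\[
dx=u\,dt+\sqrt{1+|u|^2}\,dw,\qquad g=\tfrac12(\lambda+1/d)|x|^2,\qquad h=\tfrac12|x|^2+\frac d{2\lambda}.
\]
Then $J^*=h$, $\Delta=\frac d2|u+x/d|^2$ and $\mu^*(x)=-x/d$. Theorems~\ref{thm:regular} and~\ref{thm:policy} apply, and
\[
\tfrac12\tr(Q^{-1}\Sigma)=\frac{2k_d|x|^4}{d^3(1+|x|^2/d^2)^{1+d/2}},\qquad
k_d=\int_{\R^d}\omega_1^2\Big(e^{-|\omega|^2/2}-\frac{|\omega|^2/2}{e^{|\omega|^2/2}-1}\Big)^2\frac{d\omega}{(2\pi)^d}.
\]
So the failure occurs even with a quadratic value function and a unique linear optimal policy.

\section{Conclusions}\label{sec:conclusions}

For uniformly nondegenerate noise, untruncated Gaussian weights on random samples have a deterministic limit at the critical holding time, described by~\eqref{eq:limit}. Under condition (N) this limit underestimates the optimal cost. Agreement between independent runs, or between successive sample sizes, therefore does not show that the right problem has been solved. Transition rules that match the mean exactly do not have the velocity error responsible for this effect.

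Several questions remain. We have not obtained a rate in $n$ for Theorem~\ref{thm:limit}, and our proof covers neither $\eta_n\to\infty$ nor degenerate noise. We also do not know whether the closed-loop costs $\widehat J_n$ converge.

\appendix
\section*{Appendix}

\section{Notations and Preliminaries}\label{app:prelim}

Fix $q=2d$ and let $\TT=\R^d/\Z^d$. Let $K_a$ be convolution with $N_a$, and put $\bar K=K_{2I/\theta}$. For $a,b\in\cA$ and $s\in[1/2,1]$,
\begin{equation}\label{eq:dom}
N_{sa}+|D_a|\le CN_{2I/\theta},\qquad |N_a-N_b|\le C|a-b|N_{2I/\theta}.
\end{equation}
An \emph{elliptic operator} is $L\psi=\frac12\tr(\tilde a\nabla^2\psi)+\tilde f\cdot\nabla\psi$ with measurable $\tilde a(x)\in\cA$ and bounded measurable $\tilde f$. Let $\cP^+\psi$ and $\cP^-\psi$ be the pointwise maximum and minimum of $L\psi$ over $\tilde a\in\cA$ and $|\tilde f|\le\|f\|_\infty$.

We use four known facts. Their constants depend on the coefficients only through the stated bounds.

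\begin{itemize}
\item[(F1)] \emph{Krylov's estimate}~\cite[Ch.~2]{Krylov}. An It\^o process $y(t)$ with covariance in $\cA$ and bounded drift, started at $y_0$, satisfies
\[
\EE\int_0^\infty e^{-t}|G(y(t))|\,dt\le C\Big(\int_{\R^d}|G(y)|^qe^{-c|y-y_0|}\,dy\Big)^{1/q}.
\]
The usual statement has no weight. To insert it, apply that statement to each unit cube from its first hitting time $T'$. Then use $\EE e^{-T'}\le Ce^{-c\,\mathrm{dist}}$, where dist is the distance from $y_0$ to the cube, and sum by H\"older's inequality.

\item[(F2)] \emph{Classical solvability}~\cite{Safonov}. Let $H(x,p,M)$ be uniformly elliptic, convex or concave in $M$, and Lipschitz in $p$, with
\[
|H(x,p,M)-H(x',p,M)|\le C|x-x'|^{1/4}(1+|p|+|M|).
\]
For $\lambda>0$ and $C^3$ boundary data, $\lambda\psi=H(x,\nabla\psi,\nabla^2\psi)$ has a unique solution in $C^2(S)$, and $\nabla^2\psi$ is H\"older continuous. The same holds on $\TT$.

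\item[(F3)] \emph{Gradient estimate}~\cite{Swiech}. If $\psi$ is $C^2$ on the ball $O$ of radius one about $y$, then $|\nabla\psi(y)|\le C(\|\psi\|_{L^\infty(O)}+\|\cP^+\psi\|_{L^q(O)})$. The same $C$ works if the drift bound in $\cP^+$ is decreased.

\item[(F4)] \emph{Maximum principles.} Let $\psi\in C^2(S)$ vanish on $\partial S$ and satisfy $\lambda\psi-L\psi=G$ for an elliptic operator $L$. Then $\|\psi\|_\infty\le C\|G\|_{L^d(S)}$, and $G\ge0$ implies $\psi\ge0$~\cite[Ch.~9]{GT}. Suppose $G\ge0$, and $G\ge m>0$ on a subset of measure at least $m$ of a compact set $S'\subset S^o$. Then $\psi(z)\ge c(z,S',m)>0$ for $z\in S^o$~\cite{Krylov2,Sirakov}.
\end{itemize}

We also use Gaussian concentration~\cite{Bogachev}, Sudakov's minoration and the bounded differences inequality~\cite{BLM}, and Bernstein's inequality in Hilbert space~\cite{Pinelis}.

Let $V$ be the Hilbert space of functions on $\R^d$ with norm
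\[
\|\varphi\|_V^2=\sum_{|\alpha|\le d}\int|\partial^\alpha\varphi(v)|^2e^{2|v|}\,dv,
\]
and let $\|\cdot\|$ be the norm of its dual $V'$. By Sobolev's inequality, evaluation at $v$ satisfies $\|\mathrm{ev}_v\|\le Ce^{-|v|}$. Hence white noise is a Gaussian element of $V'$, with $\EE\|W\|^2=\int\|\mathrm{ev}_v\|^2dv$. The translations $(\sigma_yW)(\varphi)=W(\varphi(\cdot-y))$ form a strongly continuous group on $V'$, with operator norms at most $e^{|y|}$.

We identify a random variable $\chi(W)$ with the stationary field $\chi(y)=\chi(\sigma_yW)$, and write $\|\chi\|_q=(\EE|\chi|^q)^{1/q}$. The operators $K_a$ act in $y$. Since $\sup_{b\in\cA,|y|\le1}|B_b(y)|\le C\|W\|$, stationarity and the Borel--Cantelli lemma show that $B$ almost surely grows at most linearly. So~\eqref{eq:cell} is finite and satisfies its dynamic programming equation.

\section{Proof of Lemma~\ref{lem:cell}}

For a function $G$ on $\R^d$, let $\cR_\kappa[G]$ be the supremum over controls of $\kappa\,\mathrm E_0\sum_i(1-\kappa)^i|G(Y_i)|$. Interpolate the walk by a Brownian motion with covariance $a(u_i)$ on $[i,i+1]$. For $t\in[i,i+\frac12]$, the conditional mean of $|G(Y_{i+1})|$ at time $t$ is at most $C\bar K|G|(Y_t)$, by~\eqref{eq:dom}. Applying (F1) to $\sqrt\kappa\,Y_{t/\kappa}$ gives
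\begin{equation}\label{eq:res}
\cR_\kappa[G]\le\kappa|G(0)|+C\Big(\kappa^{d/2}\int(\bar K|G|)^qe^{-c\sqrt\kappa|y|}\,dy\Big)^{1/q}.
\end{equation}
For stationary $G$ it follows that $\|\cR_\kappa[G]\|_q\le C\|G\|_q$. In particular $\chi_\kappa\in L^q$.

\emph{Concentration.} Adding $\varphi\in L^2(\R^d)$ to $W$ changes each $B_b$ by at most $G=C\bar K|\varphi|$. By Young's inequality, both $G(0)$ and $\|\bar KG\|_{L^q(\R^d)}$ are at most $C\|\varphi\|_{L^2}$. By~\eqref{eq:res}, $\kappa\chi_\kappa(0)$ changes by at most $C|p|\kappa^{1/4}\|\varphi\|_{L^2}$. With $m_\kappa=\EE\,\kappa\chi_\kappa$, Gaussian concentration gives
\begin{equation}\label{eq:conc}
\|\kappa\chi_\kappa-m_\kappa\|_q\le C|p|\kappa^{1/4}.
\end{equation}

\emph{Comparison.} For stationary $\chi\in L^q$ define
\[
\cT\chi=\min_u\big\{\ell(u)+p\cdot B_{a(u)}+(K_{a(u)}-I)\chi\big\}.
\]
By~\eqref{eq:dom}, $\cT$ is Lipschitz on $L^q$. Dynamic programming gives $\cT[(1-\kappa)\chi_\kappa]=\kappa\chi_\kappa$.

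Add $(K_{a(u_i)}-I)\chi(Y_i)$ to the stage cost in~\eqref{eq:cell}. Summation by parts shows that this changes the total cost from $0$ by at most $|\chi(0)|+2\cR_\kappa[\chi]$. The new stage cost is at least $\cT\chi(Y_i)$, with equality for a minimizing feedback. Hence, for every constant $m$,
\begin{equation}\label{eq:compare}
\|\kappa\chi_\kappa-m\|_q\le C\|\cT\chi-m\|_q+C\kappa\|\chi\|_q.
\end{equation}
Take $\chi=(1-\kappa')\chi_{\kappa'}$ and $m=m_{\kappa'}$. By~\eqref{eq:conc}, $\limsup_{\kappa\to0}|m_\kappa-m_{\kappa'}|\le C|p|\kappa'^{1/4}$. Thus $m_\kappa$ converges to a limit $\cH$, and the first estimate of the lemma holds. Together with~\eqref{eq:compare}, this gives two facts used repeatedly below:
\begin{equation}\label{eq:criterion}
\inf_{\chi\in L^q}\|\cT\chi-\cH\|_q=0,\qquad |\cH-m|\le C\|\cT\chi-m\|_q\quad(\chi\in L^q,\ m\in\R).
\end{equation}

\emph{Dependence on the data.} Concavity, homogeneity, monotonicity and the rule for constants pass to the limit from $\kappa\chi_\kappa$. The Lipschitz bound in $p$ follows from~\eqref{eq:res}.

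Let $s=\|a-a'\|_\infty>0$ and $\chi=(1-\kappa)(\chi_\kappa-\EE\chi_\kappa)$, so that $\|\chi\|_q\le C|p|\kappa^{-3/4}$. By~\eqref{eq:dom}, the operator $\cT'$ associated with $a'$ satisfies
\[
\|\cT'\chi-\cH(a,\ell,p)\|_q\le C|p|(\kappa^{1/4}+s\kappa^{-3/4}).
\]
Choose $\kappa=\min(s,1/2)$ and apply~\eqref{eq:criterion} to $\cT'$. \qed

\section{Proof of Theorem~\ref{thm:limit}}

The proof has four steps. We show that the samples look locally like white noise (S1), bound the occupation measures of a chain without boundary (S2), couple that chain with $\cM_n$ (S3), and construct an approximate solution of the discrete Bellman equation (S4).

Put $\eps=\sqrt\tau$ and $\delta=(n\eps^d)^{-1/2}=\eta_n\eps$. By~\eqref{eq:scaling}, both are bounded by a negative power of $n$ for large $n$, while $\eps^{-d}$ and $1/\tau$ are $O(n)$. Extend $f,a,g$ to $\TT$ with the same regularity and with $a\in\cA$.

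\subsection*{S1: Convergence of the sampling fluctuations}

Using all $n$ draws, including those outside $S$, define for $x\in\TT$
\[
m_x=\delta^2\sum_{j=1}^n\sum_{k\in\Z^d}\mathrm{ev}_{(X_j+k-x)/\eps},\qquad W_x^n=\frac{m_x-dv}{\delta},\qquad\xi(x)=1+\|W_x^n\|,
\]
where $dv$ is Lebesgue measure. Then $W^n_{x+\eps v}=\sigma_vW^n_x$, and so $\xi(x+\eps v)\le e^{|v|}\xi(x)$.

\begin{lemma}\label{lem:noise}
With probability one, $\sup_x\xi(x)=O(\log n)$, and for every continuous $\Phi:\TT\times V'\to\R$ of polynomial growth, both
\[
\int_\TT\Phi(x,W_x^n)\,dx\qquad\text{and}\qquad\frac1n\sum_{j=1}^n\Phi(X_j,W^n_{X_j})
\]
converge to $\int_\TT\EE\,\Phi(x,W)\,dx$.
\end{lemma}

\begin{proof}
For fixed $x$, $W_x^n$ is a sum of $n$ independent centered elements of $V'$, each of norm $O(\delta)$. Its law does not depend on $x$. Direct computation gives
\[
\EE W_x^n(\varphi)^2\to\int\varphi^2\quad(\varphi\in V),\qquad \EE\|W_x^n\|^2\to\int\|\mathrm{ev}_v\|^2dv=\EE\|W\|^2.
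\]
The central limit theorem gives convergence of finite-dimensional laws. The two displayed limits make the tails of an orthonormal expansion uniformly small in mean square. Hence $W_x^n\to W$ in law in $V'$.

Bernstein's inequality gives $\PP(\xi(x)>t)\le Ce^{-ct}$. A union bound over an $\eps$-net and the Borel--Cantelli lemma prove the bound on $\sup\xi$.

Suppose $\Phi$ has Lipschitz constant $A$. Replacing one draw changes $\int\Phi(x,W_x^n)dx$ by at most $CA\delta\eps^d$. Since $n(\delta\eps^d)^2=\eps^d$, a deviation of size $t$ from the mean has probability at most $2\exp(-ct^2A^{-2}\eps^{-d})$. Apply this to a countable convergence-determining family of bounded Lipschitz functions, and to $\min(1+\|W\|,\log^2n)^r$ for each integer $r\ge1$. It follows that, almost surely, the law of $(x,W_x^n)$ under $dx$ converges weakly and each of its moments stays bounded. This proves the first limit.

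Let $\varrho$ be a smooth probability density supported in $\{|v|\le s\}$. Choose $j$ uniformly, draw $v$ from $\varrho$, and put $x=X_j-\eps v$. The density of $x$ is $m_x(\varrho)$, which tends to one uniformly, and $W^n_{X_j}=\sigma_vW^n_x$. By the first limit, the mean of $\|W^n_{X_j}-W^n_x\|$ is asymptotically at most $\EE\sup_{|v|\le s}\|\sigma_vW-W\|$. This tends to zero with $s$. Also $\xi(X_j)\le e^s\xi(x)$. So weak convergence and the moment bounds transfer to the empirical law.
\end{proof}

From now on we work on this event and take $n$ large. Since $\delta\sup\xi\to0$, each $m_x$ gives bounded mass to all unit balls.

\subsection*{S2: An occupation estimate}

With $N=N_{a(x,u)}(\cdot-\eps f(x,u))$, define for periodic $\psi$
\[
P^u\psi(x)=\frac{m_x\big(N\,\psi(x+\eps\,\cdot)\big)}{m_x(N)},\qquad \bar P^u\psi(x)=\int N(v)\psi(x+\eps v)\,dv.
\]
The kernels $P^u$ define a controlled chain $Z_i$ on $\{X_1,\dots,X_n\}$, which we call the \emph{free chain}. We have $m_x(N)\to1$ uniformly, and
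\begin{equation}\label{eq:quad}
P^u\psi(x)-\bar P^u\psi(x)=\frac{\delta}{m_x(N)}\,W_x^n\Big(N\cdot\big[\psi(x+\eps\,\cdot)-\bar P^u\psi(x)\big]\Big).
\end{equation}

\begin{lemma}\label{lem:occupation}
For all large $n$, every initial state, every nonanticipative control and every function $G$ on the draws,
\[
\mathrm E\sum_{i\ge1}\tau\beta^i|G(Z_i)|\le C\Big(\frac1n\sum_{j=1}^n|G(X_j)|^q\Big)^{1/q}.
\]
Here $\mathrm E$ averages over the chain, with the samples fixed.
\end{lemma}

\begin{proof}
Normalize the average on the right to one, and put
\[
\widetilde G(x)=\xi(x)+\int|G(x+\eps v)|e^{-|v|}\,m_x(dv).
\]
Then $P^u|G|\le C\widetilde G$ and $\widetilde G(x+\eps v)\le e^{|v|}\widetilde G(x)$. In particular $\widetilde G$ is Lipschitz. Jensen's inequality and Lemma~\ref{lem:noise} give $\|\widetilde G\|_{L^q(\TT)}\le C$.

For $\Lambda\ge1$, use (F2) to solve $\Lambda\psi-\cP^+\psi=\widetilde G$ on $\TT$. The solution is the maximal $\Lambda$-discounted integral of $\widetilde G$ over the It\^o processes allowed in $\cP^+$. Apply (F1) and (F3) to $\Lambda\psi(\cdot/\sqrt\Lambda)$, whose source has $L^q$ norm at most $C\Lambda^{1/4}$ on unit balls. This yields
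\[
0\le\psi\le C\Lambda^{-3/4},\qquad|\nabla\psi|\le C\Lambda^{-1/4}.
\]

Let $\Psi=K_{\tau I}\psi$. Convexity of $\cP^+$ gives $\Lambda\Psi-\cP^+\Psi\ge K_{\tau I}\widetilde G\ge c\widetilde G$. Apply It\^o's formula on $[0,\tau]$ with coefficients frozen at $(x,u)$. When $\Lambda\tau\le1$, it gives
\[
e^{-\Lambda\tau}\bar P^u\Psi\le\Psi-c\tau\widetilde G,
\]
with $c$ independent of $\Lambda$.

The derivatives of $v\mapsto\Psi(x+\eps v)$ of orders $1,\dots,d$ are at most $C\eps\Lambda^{-1/4}$. Hence~\eqref{eq:quad} gives
\[
|P^u\Psi-\bar P^u\Psi|\le C\delta\eps\Lambda^{-1/4}\xi\le C\eta_n\Lambda^{-1/4}\tau\widetilde G.
\]
Since $\eta_n$ is bounded, we can fix $\Lambda$, independently of $n$, so that the last quantity is at most $c\tau\widetilde G/2$. Telescoping then gives $\mathrm E\sum_i\tau e^{-\Lambda\tau i}\widetilde G(Z_i)\le C$.

Thus $\tau\sum\widetilde G(Z_i)$, taken over any block of $\lceil1/\tau\rceil$ steps, has bounded conditional mean. Sum over the blocks with discount $\beta$, and use $P^u|G|\le C\widetilde G$.
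\end{proof}

\subsection*{S3: The boundary}

\begin{lemma}\label{lem:boundary}
With probability one, the following holds for all $\phi\in C(\TT)$ equal to $h$ on $\partial S$. For each policy $\mu$ and initial state $z\in S_n^o$, there is a randomized stopping time $\nu$ of the free chain, with $Z_i\in S_n^o$ for $i<\nu$, such that
\[
J_{n,\mu}(z)=\mathrm E_z\Big[\sum_{i<\nu}\tau\beta^ig(Z_i,\mu(Z_i))+\beta^\nu\phi(Z_\nu)\Big]+o(1),
\]
uniformly in $\mu$ and $z$.
\end{lemma}

\begin{proof}
By Chernoff's bound and a union bound, almost surely for large $n$, every ball of radius $\eps/\log n$ centered on $\partial S$ contains at least $cn(\eps/\log n)^{d-1}$ boundary samples.

Fix $(z,u)$ and give a point $y$ the weight $N((y-z)/\eps)$. The point $z$ has weight at least $c$. All samples farther than $\eps\log n$ from $z$, including periodic copies, have total weight at most $n^{-7}$.

We claim that the boundary samples outweigh the draws that lie outside $S^o$ and within $\eps\log n$ of $z$. Suppose such draws exist, and let $y_0$ maximize $N_{a(z,u)}((y-z)/\eps)$ over $y\notin S^o$, with maximum $A$. Then $y_0\in\partial S$ and $|y_0-z|\le C\eps\log n$. At these distances the shift $\eps f$ changes weights by a factor $1+o(1)$. So the exterior draws in question weigh at most $CAn(\eps\log n)^d$. Each boundary sample within $\eps/\log n$ of $y_0$ weighs at least $cA$. The claim follows because $\eps\log^{2d-1}n\to0$.

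Consequently $P_n(y\mid z,u)\le(1+n^{-6})P^u(z,y)$ for $y\in S_n^o$. We can therefore couple one step of the two chains so that, outside an event of probability $n^{-5}$, both move at most $\eps\log n$, and either they reach the same interior state or $\cM_n$ stops.

Let $\nu$ be the first time that $\cM_n$ stops or the coupling fails. Failures change the discounted cost by $O(n^{-5}/\tau)=o(1)$. Otherwise $Z_\nu$ is within $2\eps\log n$ of the terminal state of $\cM_n$, and uniform continuity of $\phi$ finishes the proof.
\end{proof}

\subsection*{S4: The perturbed test function}

Let $\phi\in C^2(\TT)$ equal $h$ on $\partial S$. Let $\chi(x,W)$ be a finite sum of terms
\begin{equation}\label{eq:cylinder}
\vartheta(x)\,\Phi\big(W(\varphi_1),\dots,W(\varphi_k)\big),\qquad\vartheta\in C^\infty(\TT),\quad\Phi,\varphi_1,\dots,\varphi_k\in C_c^\infty.
\end{equation}
Put $\chi_n(x)=\chi(x,W_x^n)$ and $\phi_n=\phi+\tau\chi_n$. Define
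\[
r(x,u,W)=g(x,u)+L^u\phi(x)-\lambda\phi(x)+\eta\nabla\phi(x)\cdot W(D_{a(x,u)})+(K_{a(x,u)}-I)\chi(x,W),
\]
where $K$ acts by translating $W$, with $x$ fixed.

By~\eqref{eq:quad} and $\eps\delta=\eta_n\tau$, one step of the free chain from $x$ has mean displacement
\[
\tau f+\eta_n\tau\,\frac{W_x^n(D_a(\cdot-\eps f))}{m_x(N)}=\tau\big[f+\eta_nW_x^n(D_a)+O(\eps\xi+\delta\xi^2)\big].
\]
Its second moment is $\tau[a+O(\eps+\delta\xi)]$, and its third absolute moment is $O(\eps^3)$. Taylor's formula gives, uniformly in $x$ and $u$,
\[
\tau^{-1}(P^u-I)\phi=L^u\phi+\eta_n\nabla\phi\cdot W_x^n(D_a)+o(1).
\]

Next, $\chi_n(x+\eps v)=\chi(x,\sigma_vW_x^n)+O(\eps|v|)$. The first term is bounded, and its $v$-derivatives up to order $d$ are at most $C(e^{|v|}\xi(x))^d$. The identity~\eqref{eq:quad} therefore gives
\[
(P^u-I)\chi_n(x)=(K_a-I)\chi(x,W_x^n)+O(\eps+\delta\xi^{d+1}).
\]
Combining these expansions and using $\xi=O(\log n)$,
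\[
g+\tau^{-1}(\beta P^u\phi_n-\phi_n)=r(x,u,W_x^n)+O(|\eta_n-\eta|\xi)+o(1).
\]

Multiply by $\tau\beta^i$ and sum along the free chain up to the time $\nu$ of Lemma~\ref{lem:boundary}. The term $i=0$ is $O(\tau\log n)$. The terms $|\eta_n-\eta|\xi$ contribute $o(1)$ by Lemmas~\ref{lem:noise} and~\ref{lem:occupation}. Since $\phi_n-\phi=O(\tau)$, we obtain, uniformly in $\mu$ and $z$,
\begin{equation}\label{eq:verification}
J_{n,\mu}(z)-\phi(z)=\mathrm E_z\sum_{1\le i<\nu}\tau\beta^i\,r\big(Z_i,\mu(Z_i),W^n_{Z_i}\big)+o(1).
\end{equation}
Every policy has $r\ge\min_ur$, and a policy choosing the minimizers has equality. Apply Lemmas~\ref{lem:occupation} and~\ref{lem:noise}, noting that $\partial S$ has measure zero:
\begin{equation}\label{eq:final}
\limsup_n\|J_n^*-\phi\|_{S_n}\le C\Big(\int_S\EE\big|\min_ur(x,u,W)\big|^q\,dx\Big)^{1/q}.
\end{equation}
The constant does not depend on $\chi$.

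Now let $\phi$ extend $J^\eta$. Then $\min_ur=\cT_x\chi(x,\cdot)$, where $\cT_x$ is the operator with data
\[
a(x,\cdot),\qquad \ell(u)=g(x,u)+L^uJ^\eta(x)-\lambda J^\eta(x),\qquad p=\eta\nabla J^\eta(x).
\]
Equation~\eqref{eq:limit} says that $\cH=0$ for these data.

Fix $s>0$. The functions $\Phi(W(\varphi_1),\dots,W(\varphi_k))$ are dense in $L^q$. By~\eqref{eq:criterion}, for each $x\in S$ one of them, say $\chi^x$, satisfies $\|\cT_x\chi^x\|_q<s$. Continuity of the data gives $\|\cT_{x'}\chi^x\|_q<s$ for $x'$ near $x$. By compactness, $S$ splits into finitely many Borel sets, on each of which one such function works. Approximate the indicators of these sets in $L^q(\TT)$ by smooth functions. Since the $\cT_x$ are uniformly Lipschitz on $L^q$, we obtain a sum of terms~\eqref{eq:cylinder} for which the right side of~\eqref{eq:final} is at most $2Cs$. Let $s\to0$. \qed

\section{Proof of Lemma~\ref{lem:gain}}

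Normalize $\min\ell=\ell(u_1)=0$. Write $a_i=a(u_i)$, and abbreviate $K_{a_i},B_{a_i},N_{a_i},D_{a_i}$ to $K_i,B_i,N_i,D_i$. Taking expectations in $\cT\chi\le p\cdot B_1+(K_1-I)\chi$ and using~\eqref{eq:criterion} gives $\cH\le0$, that is, $\Gamma\ge0$. The bound $\Gamma\le C|p|$ follows from Lemma~\ref{lem:cell}.

\subsection*{Upper bound}

The Fourier transform of $D_b$ is $\widehat D_b(\omega)=-i\,b\omega\,\widehat N_b(\omega)$. Define $A_b(y)=W(E_b(\cdot-y))$ by
\begin{equation}\label{eq:advantage}
\widehat E_b=\widehat D_b-\frac{1-\widehat N_b}{1-\widehat N_1}\,\widehat D_1.
\end{equation}
The ratio and each of its $b$-derivatives are bounded. By Sobolev's inequality in $b$ and Gaussian concentration, $A^*=\sup_{b\in\cA}(|A_b(0)|+|\nabla_bA_b(0)|)$ satisfies $\PP(A^*>t)\le Ce^{-ct^2}$. Also $A_{a_1}=0$.

The field $B_b+(K_b-I)\sum_{j=0}^{m-1}K_1^jB_1-A_b$ has a kernel with Fourier transform
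\[
\frac{1-\widehat N_b}{1-\widehat N_1}\,\widehat N_1^m\,\widehat D_1.
\]
As $m\to\infty$, this tends to zero in $L^2$ uniformly in $b$, together with each of its $b$-derivatives. So the supremum of the field over $b$ tends to zero in $L^q$. We may therefore replace $B$ by $A$ in~\eqref{eq:criterion}: for all $\chi\in L^q$ and $m\in\R$,
\begin{equation}\label{eq:criterionA}
|\cH-m|\le C\Big\|\min_u\big\{\ell(u)+p\cdot A_{a(u)}+(K_{a(u)}-I)\chi\big\}-m\Big\|_q.
\end{equation}
This argument is valid for any $\ell$ and any choice of $a_1\in\cA$.

Take $\chi=0$ and $m=0$. If $a$ is constant, the minimum is zero, so $\Gamma=0$. Under the hypothesis of part i, the minimum lies between $-(|p|A^*-\gamma)_+$ and $0$. The tail bound for $A^*$ proves part i.

\subsection*{Lower bound}

We construct nonnegative occupation densities $\rho_1,\rho_2$ for the two controls that are jointly invariant and have negative average cost. Fix an integer $R\ge2$, and define the centered stationary Gaussian field
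\[
\Xi=\sum_{j=1}^{R^2}K_1^j\;p\cdot\big[(I-K_1)B_2-(I-K_2)B_1\big].
\]
In each cube $Rk+[0,R)^d$, $k\in\Z^d$, mark the integer point at which $\Xi$ is smallest, breaking ties lexicographically. Let $\zeta$ be the sum of unit masses at the marked points, and put $\psi=\sum_{j=1}^{R^2}K_1^j\zeta$. This is a bounded function.

Since there is one mark per cube,
\[
(I-K_1)\psi=K_1\zeta-K_1^{R^2+1}\zeta\ge-C_2R^{-d}.
\]
Moreover, $|N_{ja_1+a_2}(v)-N_{ja_1}(v)|\le Cj^{-1-d/2}e^{-c|v|^2/j}$. Summing over the marks and over $j\le R^2$ gives $|(I-K_2)\psi|\le C_1$. The positive constants $C_1,C_2$ do not depend on $R$. Hence
\[
\rho_1=C_1-(I-K_2)\psi,\qquad\rho_2=C_2R^{-d}+(I-K_1)\psi
\]
are bounded and nonnegative. Because $K_1$ and $K_2$ commute,
\begin{equation}\label{eq:invariant}
(K_1-I)\rho_1+(K_2-I)\rho_2=0.
\end{equation}

All these fields are jointly stationary under $R\Z^d$. Thus the $K_i$ are symmetric for the average $\langle G\rangle=R^{-d}\,\EE\int_{[0,R)^d}G$. It follows that $\langle\rho_1\rangle=C_1$, $\langle\rho_2\rangle=C_2R^{-d}$, and
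\[
\langle\rho_1\,p\cdot B_1+\rho_2\,p\cdot B_2\rangle=R^{-d}\,\EE\min\Xi=-R^{-d}\,\EE\max\Xi,
\]
with extrema over $\{0,\dots,R-1\}^d$.

Multiply $\cT\chi\le\ell(u_i)+p\cdot B_i+(K_i-I)\chi$ by $\rho_i$, sum over $i$, and average. The terms containing $\chi$ on the right cancel by~\eqref{eq:invariant}. Letting $\cT\chi\to\cH=-\Gamma$ as in~\eqref{eq:criterion}, we obtain
\begin{equation}\label{eq:dual}
(C_1+C_2R^{-d})\,\Gamma\ge R^{-d}\big(\EE\max\Xi-C_2\gamma\big).
\end{equation}

It remains to bound the maximum from below. Since $\widehat N_1>0$, the spectral density of $\Xi$ is at least $(2\pi)^{-d}k(\omega)^2$, where
\[
k(\omega)=\widehat N_1(1-\widehat N_1)(1-\widehat N_2)\Big[\frac{p\cdot a_2\omega}{e^{\omega\cdot a_2\omega/2}-1}-\frac{p\cdot a_1\omega}{e^{\omega\cdot a_1\omega/2}-1}\Big].
\]
This function is not identically zero. Indeed, choose a direction in which both numerators are nonzero and $\omega\cdot a_1\omega\ne\omega\cdot a_2\omega$. Along that ray the two fractions decay at different rates.

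So $\int k^2|e^{i\omega\cdot y}-1|^2d\omega$ is positive for every $y\ne0$, and it tends to $2\int k^2$ as $|y|\to\infty$. The convergence is uniform on the compact set of parameters with $|p|=1$ and $|a_1-a_2|\ge s$. Hence $\EE|\Xi(y)-\Xi(y')|^2\ge c_s|p|^2$ for all distinct integer points. Sudakov's minoration gives $\EE\max\Xi\ge c_s'|p|\sqrt{\log R}$.

Take the smallest $R\ge2$ with $c_s'|p|\sqrt{\log R}\ge2C_2\gamma$. Then $R\le2\exp(C_s\gamma^2/|p|^2)$, and~\eqref{eq:dual} proves part ii. \qed

\section{Proof of Theorem~\ref{thm:bias}}

Write $H_\eta[\phi]=H_\eta(x,\nabla\phi,\nabla^2\phi)$. By Lemma~\ref{lem:cell}, the difference $H_\eta[\phi]-H_\eta[\phi']$ lies between $\cP^-\psi-C\eta|\nabla\psi|$ and $\cP^+\psi+C\eta|\nabla\psi|$, where $\psi=\phi-\phi'$. Hence
\begin{equation}\label{eq:linearize}
H_\eta[\phi]-H_\eta[\phi']=L(\phi-\phi')
\end{equation}
for an elliptic operator $L$ with drift at most $C(1+\eta)$. In particular, $\psi=J^*-J^\eta$ vanishes on $\partial S$ and solves
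\[
\lambda\psi-L\psi=\Gamma_\eta,\qquad\Gamma_\eta(x)=\Gamma\big(a(x,\cdot),\Delta(x,\cdot),\eta\nabla J^*(x)\big)\ge0.
\]
By (F4), $0\le\psi\le C\|\Gamma_\eta\|_\infty$, with $C$ uniform for bounded $\eta$. Lemma~\ref{lem:gain} now gives $\psi=0$ when (N) fails, the upper bound in part i, and part iii.

Suppose (N) holds. On a small ball $O$ about $x_0$, $|\nabla J^*|$ is bounded below, and two fixed controls have covariances at least $2s>0$ apart. At each $x\in O$, one of these covariances differs by at least $s$ from that of an optimal control. Since $\Delta$ is bounded, Lemma~\ref{lem:gain} gives $\Gamma_\eta\ge c\eta e^{-C/\eta^2}$ on $O$. By (F4), $\psi>0$ in $S^o$. Under the hypothesis of part ii, the same lemma with $\gamma=0$ gives $\Gamma_\eta\ge c\eta$ on a ball.

Finally, let $\Gamma_\eta\ge m$ on a ball of radius $R$ about a point $y$, and let $\eta\le1$. For a small constant $c$, the function $cm(R^2-|x-y|^2)$ is a subsolution on that ball. So $\psi(y)\ge cmR^2$, which proves the lower bounds in parts i and ii. \qed

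\section{Proof of Theorem~\ref{thm:regular}}

Compactness gives $\Delta(x,u)\ge c|u-\mu^*(x)|^2$. Since $\Delta$ is H\"older continuous in $x$, so is $\mu^*$. The function $G=\frac12\tr(Q^{-1}\Sigma)$ is continuous.

Fix $x$, and put $u^*=\mu^*(x)$, $p=\nabla J^*(x)$ and $K=K_{a(x,u^*)}$. We claim that, for every $\ell'\in C(U)$,
\begin{equation}\label{eq:second}
\lim_{\eta\to0}\eta^{-2}\,\cH\big(a(x,\cdot),\Delta(x,\cdot)+\eta^2\ell',\eta p\big)=\ell'(u^*)-G(x).
\end{equation}

Use the fields $A_b$ of~\eqref{eq:advantage} with base covariance $a(x,u^*)$, and let $\Theta=\nabla_u(p\cdot A_{a(x,u)})|_{u=u^*}$. Differentiating~\eqref{eq:advantage} shows that the kernel of $\Theta_j$ has Fourier transform $-is_j$. So $\Theta$ is centered Gaussian with covariance $\Sigma(x)$. The stationary field $\Upsilon=-\frac12\Theta\cdot Q^{-1}\Theta$ therefore has mean $-G(x)$.

Fix $m$ and put $\chi=\sum_{j=0}^{m-1}K^j\Upsilon$. Consider
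\[
\eta^{-2}\min_u\big\{\Delta(x,u)+\eta^2\ell'(u)+\eta\,p\cdot A_{a(x,u)}+\eta^2(K_{a(x,u)}-I)\chi\big\}.
\]
Since $|A_{a(x,u)}|\le CA^*|u-u^*|$, quadratic growth places the minimizers within $O(\eta)$ of $u^*$ for almost every $W$. It also bounds the expression in absolute value by $C(\|\ell'\|_\infty+(A^*)^2+|\chi|+\bar K|\chi|)$. Substituting $u=u^*+\eta v$, we find that the expression converges, almost surely and in $L^q$, to
\[
\ell'(u^*)+\min_v\big\{\tfrac12v\cdot Qv+\Theta\cdot v\big\}+(K-I)\chi=\ell'(u^*)+K^m\Upsilon.
\]
White noise is ergodic under translations, so the mean ergodic theorem gives $K^m\Upsilon\to-G(x)$ in $L^q$. Now~\eqref{eq:criterionA} proves~\eqref{eq:second}. The same bound with $\chi=0$ shows that the quotient in~\eqref{eq:second} is at most $C(1+\|\ell'\|_\infty)$ in absolute value, uniformly in $x$ and $\eta$.

Let $G'$ be smooth with $\|G'-G\|_\infty\le s$. By Schauder theory~\cite{GT}, there is $\psi\in C^2(S)$ with $\lambda\psi-L^{\mu^*}\psi=G'$ and zero boundary values. Put $\phi=J^*-\eta^2\psi$. Apply~\eqref{eq:second} with $\ell'(u)=\lambda\psi-L^u\psi$, and use the Lipschitz bound in $p$ to discard the term $\eta^3\nabla\psi$. This gives
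\[
\eta^{-2}\big(H_\eta[\phi]-\lambda\phi\big)\longrightarrow G'-G
\]
pointwise and boundedly on $S$. By~\eqref{eq:linearize} and (F4), $\limsup_{\eta\to0}\|\eta^{-2}(J^*-J^\eta)-\psi\|_\infty\le Cs$. By It\^o's formula, $\psi$ is within $s/\lambda$ of the expectation in the theorem. Let $s\to0$. \qed

\section{Proof of Theorem~\ref{thm:policy}}

Uniqueness and compactness imply that $\mu^*$ is continuous. They also imply that $\Delta(x,u)$ is bounded away from zero when $|u-\mu^*(x)|$ is.

\subsection*{S1: A positive fraction of the samples receive a wrong control}

Suppose that $n^{-1}\sum_{z\in S_n^o}|\mu_n(z)-\mu^*(z)|\to0$ along a subsequence. Use~\eqref{eq:verification} with $\phi$ extending $J^*$. By Lemma~\ref{lem:gain}, the problem~\eqref{eq:cell} with the single control $\mu^*(x)$ and $\ell=\Delta(x,\mu^*(x))=0$ has $\cH=0$. The construction following~\eqref{eq:final} uses only continuity of the data in $x$. So, for any $s>0$, it provides $\chi$ with
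\[
\int_S\EE|r(x,\mu^*(x),W)|^q\,dx\le s^q.
\]
For this fixed $\chi$, there is a bounded modulus of continuity $\varpi$ such that
\[
|r(x,u,W)-r(x,u',W)|\le\varpi(|u-u'|)(1+\|W\|).
\]
By Lemma~\ref{lem:noise} and the Cauchy--Schwarz inequality, along the subsequence,
\[
\limsup\frac1n\sum_{z\in S_n^o}|r(z,\mu_n(z),W_z^n)|^q\le s^q.
\]
Since $s$ is arbitrary, Lemma~\ref{lem:occupation} and~\eqref{eq:verification} give $\|J_{n,\mu_n}-J^*\|_{S_n}\to0$ along the subsequence. The samples become dense in $S$, so this contradicts Theorems~\ref{thm:limit} and~\ref{thm:bias}.

Hence there is $c_0>0$ such that, for all large $n$, at least $c_0n$ interior samples satisfy $|\mu_n(z)-\mu^*(z)|\ge c_0$. Call these samples \emph{wrong}.

\subsection*{S2: Their nearest-neighbor cells have positive volume}

The expected fraction of draws that have another draw within distance $sn^{-1/d}$ is at most $Cs^d$. By a packing argument, moving one draw changes their number by at most a dimensional constant. The bounded differences inequality shows that this fraction is almost surely at most $Cs^d+o(1)$, for every rational $s>0$. The fraction of draws within distance $s$ of $\partial S$ is at most $Cs+o(1)$.

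Choose $s$ so that at least $c_0n/2$ wrong samples belong to neither class. Let $O_n$ be the union of the open balls of radius $sn^{-1/d}/2$ about them. The balls are disjoint, and on each one $\bar\mu_n$ equals the control at its center. Thus $|O_n|\ge m$ for some $m>0$ independent of $n$, and the sets $O_n$ stay a positive distance from $\partial S$. On $O_n$ we have $|\bar\mu_n-\mu^*|\ge c_0/2$ and $\Delta(x,\bar\mu_n(x))\ge c$ for large $n$. This proves part i.

\subsection*{S3: The real system visits these cells}

Let $x(t)$ be the closed-loop trajectory from $z$. During one holding time it moves by more than any fixed distance with probability $o(1)$. It\^o's formula therefore gives
\begin{equation}\label{eq:regret}
\widehat J_n(z)-J^*(z)=\EE_z\int_0^Te^{-\lambda t}\Delta(x(t),u(t))\,dt\ \ge\ c\,\EE_z\sum_{i:\,i\tau<T}\tau\beta^i\,\mathbf 1_{O_n}(x(i\tau)).
\end{equation}

Let $G_n(x)$ be the fraction of the ball of radius $\eps$ about $x$ that lies in $O_n$. This function is Lipschitz, takes values in $[0,1]$, and is supported in a fixed compact subset of $S^o$. Its integral is at least $m$, so $G_n\ge m/2$ on a set of measure at least $m/2$. Use (F2) to solve $\lambda\psi-\cP^-\psi=G_n$ with zero boundary values. It\^o's formula and (F4) give
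\begin{equation}\label{eq:visit}
\EE_z\int_0^Te^{-\lambda t}G_n(x(t))\,dt\ge\psi(z)\ge c_1>0,
\end{equation}
with $c_1$ independent of $n$.

Fix $b\in(0,1)$, and let $t'$ be the first multiple of $\tau$ after $t$. On $[t,t')$ the control is constant and the coefficients are Lipschitz in $x$. If $t'-t\ge b\tau$, the Gaussian lower bound of~\cite{Aronson} shows that the transition density of the unstopped diffusion is at least $c_b\eps^{-d}$ within distance $\eps$ of $x(t)$. Hence, on $\{t<T\}$,
\[
\PP\big(t'<T,\ x(t')\in O_n\ \big|\ \text{the past up to }t\big)\ge c_bG_n(x(t))-o(1).
\]
The times with $t'-t<b\tau$ contribute at most $Cb$ to~\eqref{eq:visit}. Choose $b$ so that $Cb\le c_1/2$, and integrate the last inequality against $e^{-\lambda t}dt$ over the remaining times. The expected sum in~\eqref{eq:regret} is then at least $c_bc_1/2-o(1)$. Together with Theorem~\ref{thm:bias}, this proves part ii. \qed

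\end{document}
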